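# Detours That Keep Private Messages Private in Deterministic Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the deterministic 3-user relay network with relay private messages is achieved with detours, which hand part of a message to a third user. We ask whether this gain survives when messages must be kept secret. There are $K\ge3$ users with arbitrary non-reciprocal gains. Each user-to-user message, taken on its own, must be hidden from the relay together with any $t$ other users. Each message to or from the relay must be hidden from all other users.

We find the capacity region for $t=K-2$, where pairwise XOR with random padding is optimal, and for $t=K-3$, where a new private detour is needed. The converse is a private form of the single sided genie bound. For $t\ge1$, it equals the capacity region for all gains if and only if $K\le t+3$. For every $K$ and $t$, it is tight on a class of balanced traffic. Finally, for $t=1$, equal gains and no relay messages, we determine for every $K$ exactly which traffic patterns admit any gain over pairwise XOR.

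## I. Introduction

The deterministic model of [1] describes a wireless link by the number of bit levels it carries, and superposition by modulo-2 addition. In [2], the multi-pair bidirectional relay network was solved in this model by giving each pair its own levels and forwarding the XORs. This is known as the Simple Ordering Scheme (SOS). In [3], the single sided genie bound and detours through other users were introduced. The reciprocal 3-user network was solved in [4]. In [5], Zewail, Mohasseb, Nafie and El Gamal found the 3-user region with non-reciprocal gains and relay private messages. Four-user networks were studied in [6].

In these works, "private" only means that a message has one destination. The detour in [5] delivers bits of the message from user 1 to user 2 by giving them to user 3 in the clear. This suggests a question: *can the gain of a detour be obtained without showing anyone a message that is not theirs?*

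Secrecy from a relay has been studied for two users, with jamming by the destination in [7] and secure computation of the XOR in [8]. Achievable secrecy rates for an untrusted multi-way relay were given in [9]. Privacy among the receivers of a broadcast, using keys shared in advance, was studied in [10]. We know of no earlier capacity region for the network of [5] under a secrecy constraint. We use the per-message notion of secrecy of [11], since joint secrecy from the relay removes even the gain of the SOS (Remark 1).

In this work, we show that the answer depends on how many users stay outside the eavesdropping coalition. If only the two ends of a message do, no code beats a padded SOS. If one more does, a private detour becomes possible, even though nobody knows which user this is. We obtain the capacity region in both cases, for any number of users and any gains. For smaller coalitions we obtain exact results under restrictions on the traffic or the gains.

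Several ingredients are borrowed. Padding by the receiver is the jamming idea of [7], and serving the relay messages on separate levels follows [5]. The parity argument behind the private detour is akin to Chaum's [12]. The polynomial scheme uses the algebra of key predistribution due to Blom [13] and Blundo et al. [14], here without a dealer. Lemma 3 parallels their storage bound. The use of total correlation in Section V-B is familiar from secret key agreement [15].

Section II states the model and the results. Section III serves the relay messages and assigns the levels. Section IV gives the schemes for the user messages, and Section V proves the upper bounds. Section VI contains an example, and Section VII concludes.

## II. The Main Result

The users form the set $\mathcal K=\{1,\dots,K\}$, with $K\ge3$, and the relay is node $0$. In each channel use, user $j$ puts one bit on each of the uplink levels $1,\dots,n_j$. The relay receives the modulo-2 sum on every level. It then puts one bit on every downlink level, and user $j$ receives levels $1,\dots,m_j$. The gains $n_j,m_j$ are arbitrary nonnegative integers.

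Each node $i$ has a message $W_{ij}$ of rate $R_{ij}$ for each other node $j$. Messages are uniform and independent. Let $Z_i$ consist of the outgoing messages and the finite private randomness of node $i$. The $Z_i$ are independent, so there are no prior keys. A node's input may be any function of its $Z_i$ and of all it has received.

Over $N$ uses, the relay receives $U$ and user $j$ receives $D_j$. Their *views* are $V_0=(Z_0,U)$ and $V_j=(Z_j,D_j)$. Every $D_j$ is a function of $V_0$.

Fix $0\le t\le K-2$. The *$t$-private capacity region* is the closure of the set of rates achievable with vanishing error probability under two conditions.

* **(P1)** For distinct users $i,j$ and every set $C$ of at most $t$ other users, $I(W_{ij};V_0,Z_C)=o(N)$.
* **(P2)** For every user $j$, both $I(W_{0j};V_{\mathcal K\setminus j})$ and $I(W_{j0};V_{\mathcal K\setminus j})$ are $o(N)$.

For $t=K-2$, each message is thus hidden from the whole rest of the network. All codes constructed below have zero error and zero leakage, and their users do not adapt to the downlink.

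For users $i\ne j$, define

$$M_{ij}=\max(R_{ij},R_{ji}),\qquad s_j=\sum_{i\in\mathcal K\setminus j}[R_{ij}-R_{ji}]^+,$$

$$\Delta_j=\Big[m_j-\max_{i\in\mathcal K\setminus j}m_i\Big]^+,\qquad \kappa_j=\max(R_{j0},\,R_{0j}-\Delta_j).$$

For a nonempty $T\subseteq\mathcal K$, write $T^c=\mathcal K\setminus T$, $n_T=\max_{j\in T}n_j$ and $m_T=\max_{j\in T}m_j$. Let $M(T)$ be the sum of $M_{ij}$ over the unordered pairs inside $T$. Let $\overline M(T)$ be the sum over the pairs of users that meet $T$. Finally, let $\mathrm{In}(T)=\sum_{i\in T^c,\,j\in T}R_{ij}$.

**Theorem 1.** *Let $t\in\{K-2,K-3\}$, and put*

$$\lambda_j=\begin{cases}0,&t=K-2,\\ \min\big(s_j,\ \min_{i\in\mathcal K\setminus j}M_{ij}\big),&t=K-3.\end{cases}$$

*The $t$-private capacity region consists of the nonnegative rates that satisfy*

$$\sum_{j\in T}\kappa_j+\overline M(T)-\min_{j\in T}\lambda_j\le n_T\qquad(\emptyset\ne T\subseteq\mathcal K),\tag{1}$$

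$$\sum_{j\in T}R_{0j}+\mathrm{In}(T)+M(T)\le m_T\qquad(\emptyset\ne T\subsetneq\mathcal K),\tag{2}$$

$$\sum_{j\in\mathcal K}R_{0j}+M(\mathcal K)-\min_{j\in\mathcal K}\lambda_j\le m_{\mathcal K}.\tag{3}$$

For example, take $K=3$, $t=1$, all gains equal to $n$, and no relay messages. The region is $M_{12}+M_{13}+M_{23}\le n$. This is exactly the SOS region of [5, Lemma 1], so privacy costs the entire gain of the detour.

To state the general upper bound, define for $A\subseteq\mathcal K\setminus j$

$$f_j(A)=\max\Big\{\sum_{i\in A}R_{ji},\ \max_{B\subseteq A,\ |B|\le t+1}\ \sum_{i\in B}M_{ij}\Big\}.\tag{4}$$

**Theorem 2.** *Take any nonempty $T\subseteq\mathcal K$ and any order on $T$. Let $P_j$ be the set of users of $T$ that precede $j$. Every tuple in the $t$-private capacity region satisfies*

$$\sum_{j\in T}\big[\kappa_j+f_j(T^c\cup P_j)\big]\le n_T,\tag{5}$$

$$\mathrm{In}(T)+\sum_{j\in T}\big[R_{0j}+f_j(P_j)\big]\le m_T.\tag{6}$$

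*For $t\ge1$, these conditions describe the capacity region for all gains if and only if $K\le t+3$.*

Dropping the second term of (4) and replacing $\kappa_j$ by $R_{j0}$ gives the usual single sided genie bound.

The bound is also tight for larger $K$ on the following traffic. Call a tuple *$r$-balanced* if $M_{ij}=r$ for all pairs of users, and $\sum_{i\in\mathcal K\setminus j}R_{ji}\le(t+1)r$ for every user $j$. Put

$$g(k)=\sum_{a=0}^{k-1}\min(a,t+1).$$

**Theorem 3.** *For any $K$, $t$ and gains, an $r$-balanced tuple lies in the $t$-private capacity region if and only if, for all nonempty $T\subseteq\mathcal K$,*

$$\sum_{j\in T}\kappa_j+r\big[g(K)-g(K-|T|)\big]\le n_T,\tag{7}$$

$$\sum_{j\in T}R_{0j}+\mathrm{In}(T)+r\,g(|T|)\le m_T.\tag{8}$$

Our last result treats users that do not collude with each other. Let $G$ be the graph on $\mathcal K$ whose edges are the pairs with $M_{ij}>0$. Call a nonempty $X\subseteq\mathcal K$ a *detour set* if:

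1. every $j\in X$ has some $i\in X$ with $R_{ij}>R_{ji}$;
2. for every $c\in X$, the induced graph $G[X\setminus c]$ is connected and has no bridge.

**Theorem 4.** *Let $t=1$, let all gains equal $n\ge1$, and let there be no relay messages. Let $R$ be a tuple that fills the SOS, that is, $M(\mathcal K)=n$. Then $(1+\epsilon)R$ lies in the capacity region for some $\epsilon>0$ if and only if $R$ has a detour set.*

## III. Achievability

The sets of tuples in Theorems 1 and 3 are finite unions of rational polytopes, so it suffices to achieve their rational points. A block of $N$ uses can be operated as one use with all gains multiplied by $N$. We may therefore assume integer rates. By grouping $q$ uses, we may also let each level carry a symbol of $\mathbb F=\mathrm{GF}(2^q)$.

In each scheme of Section IV, user $j$ encodes its user-to-user messages into a vector in a linear space of its own. The scheme specifies a family $L$ of linear forms on the product of these spaces. User $j$ can decode once it knows the values of a subfamily $L_j$.

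Let $\rho(T)$ be the rank of $L$ when the vectors of the users outside $T$ are set to zero. Let $\rho'(T)$ be the rank of $\bigcup_{j\in T}L_j$. Note that both are at most $\rho(\mathcal K)$. The next lemma reduces our task to bounding these ranks.

**Lemma 1.** *Suppose that, for all nonempty $T$,*

$$\sum_{j\in T}\kappa_j+\rho(T)\le n_T,\qquad \sum_{j\in T}R_{0j}+\rho'(T)\le m_T .$$

*Then one channel use delivers all messages, and (P2) holds. The relay's view is a function of the values of $L$ and of variables independent of the users' vectors.*

**Proof.** *Relay messages.* User $j$ extends $W_{j0}$ by fresh uniform symbols to a word $k_j$ of length $\kappa_j$, which it sends to the relay. The relay sends $\min(R_{0j},\Delta_j)$ symbols of $W_{0j}$ in the clear, on levels that only $j$ hears. At most $\kappa_j$ symbols remain, and these are sent after adding distinct symbols of $k_j$.

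The other users' views depend on $(W_{0j},k_j)$ only through these sums. The vector of sums is independent of $W_{0j}$, and it is also independent of $k_j$. This gives (P2).

*Uplink levels.* Let $T_a$ consist of the $a$ users with the smallest uplink gains. The forms in $\operatorname{span}L$ that do not involve $T_a$ make up a subspace of codimension $\rho(T_a)$, and these subspaces are nested. Choose a basis of $\operatorname{span}L$ that contains a basis of each of them. Exactly $\rho(T_a)$ basis forms then involve $T_a$.

List the basis forms and the symbols of the words $k_j$ in order of the weakest user involved. Assign them to levels $1,2,\dots$. By hypothesis, all items involving $T_a$ fit in the first $n_{T_a}$ levels. Thus every user can send its own summand of every item. The relay receives precisely the values of the basis and the words $k_j$.

*Downlink levels.* Now take the users in order of increasing downlink gain. For each user $j$, append enough forms from $L_j$ to bring $L_j$ into the span of the forms listed so far. Then append the $R_{0j}$ symbols prepared for $j$. By hypothesis, user $j$ hears the whole list up to this point.

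Only the last user can have $\Delta_j>0$. Put its clear symbols at the end of the list, and move them to the last of its $m_j$ levels. No other user hears those levels. ∎

## IV. Schemes for the User Messages

### A. The Padded Simple Ordering Scheme

Take $\mathbb F=\mathrm{GF}(2)$, and give each pair $\{i,j\}$ a set of $M_{ij}$ *links*. On such a link $e$, user $i$ holds a bit $x_{i,e}$ and user $j$ holds a bit $x_{j,e}$.

On $R_{ij}$ of the links, $x_{i,e}$ is a bit of $W_{ij}$. On the others it is a *spare bit*, drawn uniformly at random. The same applies to $j$. Thus user $j$ has $s_j$ spare bits in total, and all spare bits of a given pair belong to one of its two users.

The family $L$ consists of the forms

$$y_e=x_{i,e}\oplus x_{j,e}.$$

User $j$ needs $y_e$ when $x_{i,e}$ is a message bit. Counting forms gives

$$\rho(T)\le\overline M(T),\qquad \rho'(T)\le M(T)+\mathrm{In}(T).\tag{9}$$

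### B. The Private Detour Scheme

A *private detour* $(H,Q)$ consists of a set $H$ of links on distinct pairs, and a set $Q$ of users that each have a spare bit on $H$. Each user of $Q$ chooses one such spare bit so that all its bits on $H$ sum to zero. The forms $y_e$ and the decoding rule are unchanged, so (9) still holds.

If $Q$ contains all ends of the links of $H$, then $\bigoplus_{e\in H}y_e=0$. One of these forms need not be sent, because it can be recovered from the others.

**Lemma 2.** *Apply a family of link-disjoint private detours. Suppose that for each detour $(H,Q)$, each $e\in H$, and each set $C$ of at most $t$ users other than the ends of $e$, there is a set $F\subseteq H$ such that:*

* *$e\in F$;*
* *no link of $F$ has an end in $C$;*
* *every user of $Q$ is an end of an even number of links of $F$.*

*Then (P1) holds with zero leakage.*

**Proof.** Regard a link $e$ that lies in no detour as the detour $(\{e\},\emptyset)$, for which $F=\{e\}$ works. The bits of different detours are independent. The bits of one detour are uniform on the space defined by its parity conditions.

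Complement both bits on every link of $F$. This is a bijection of that space. It fixes all forms in $L$ and all bits held by $C$, and it complements each bit on $e$. Hence each bit on $e$ is uniform given the forms of this detour and the bits that $C$ holds in it.

A message $W_{ij}$ has at most one bit in each detour. By independence of the detours and Lemma 1, it is independent of $(V_0,Z_C)$. ∎

**Achievability of Theorem 1.** For $t=K-2$, use no detours, and combine (9) with Lemmas 1 and 2.

Let $t=K-3$. For $\ell=1,\dots,\max_j\lambda_j$, put $Q_\ell=\{j:\lambda_j\ge\ell\}$. We choose disjoint sets $H_\ell$, each containing one link from every pair that meets $Q_\ell$.

First, user $j$ picks $\lambda_j\le s_j$ of its spare bits and assigns their links to $H_1,\dots,H_{\lambda_j}$, one to each. The spare bits of a pair belong to a single user. So no link is assigned twice, and no $H_\ell$ receives two links of one pair. The pair $\{i,j\}$ is needed in only $\max(\lambda_i,\lambda_j)\le M_{ij}$ of the sets. We can therefore complete all the $H_\ell$ with unused links.

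To check privacy, let $e\in H_\ell$ have ends $i,j$. Since $|C|\le K-3$, there is a user $h\notin C\cup\{i,j\}$. Let $F$ consist of the links of $H_\ell$ inside $\{i,j,h\}$. A member of this triple that lies in $Q_\ell$ is an end of exactly two of them. Thus Lemma 2 applies.

To bound the ranks, fix $T$ and let $\ell\le\min_{j\in T}\lambda_j$, so that $T\subseteq Q_\ell$. Set the bits of the users outside $T$ to zero. Then the sum of $y_e$ over the links of $H_\ell$ that meet $T$ is the sum of all bits held by $T$ on $H_\ell$. This is zero by the parity conditions. For different $\ell$, these relations involve disjoint nonempty sets of forms. Hence

$$\rho(T)\le\overline M(T)-\min_{j\in T}\lambda_j .$$

Together with (9) and $\rho'(\mathcal K)\le\rho(\mathcal K)$, this shows that (1)–(3) imply the hypothesis of Lemma 1. ∎

**Achievability of Theorem 4.** Let $X$ be a detour set. Choose $\delta>0$ smaller than every positive $M_{ij}$ and every positive difference $R_{ij}-R_{ji}$. Take messages of $\lfloor NR_{ij}\rfloor$ bits.

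For large $N$, every edge of $G[X]$ has at least $\lfloor\delta N\rfloor$ links. By condition 1, every user of $X$ has at least that many spare bits inside $X$. The assignment used above gives $\lfloor\delta N\rfloor$ link-disjoint detours, each with $Q=X$ and one link on every edge of $G[X]$.

Condition 1 forces $|X|\ge3$. By condition 2, each edge of $G[X]$ lies on a cycle of $G[X]$ that avoids any prescribed user other than its ends. This cycle serves as $F$ in Lemma 2.

Each detour gives one relation, so $\rho(\mathcal K)\le Nn-\lfloor\delta N\rfloor$. By Lemma 1, $N(1-\delta/n)+O(1)$ channel uses suffice. Thus $R/(1-\delta/n)$ is achievable. ∎

### C. The Polynomial Scheme

A single parity condition saves one level. On balanced traffic, each user can impose $K-t-2$ conditions at once.

**Achievability of Theorem 3.** Put $d=t+1$. Choose $\mathbb F$ with distinct elements $\alpha_1,\dots,\alpha_K$. We use $r$ independent rounds.

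Each user lists its user-to-user message symbols by destination and deals them cyclically to the rounds. Since the tuple is $r$-balanced, a round receives at most $d$ symbols from each user, and at most one of them for each destination.

In a given round, user $j$ picks a polynomial $p_j$ of degree less than $d$. It picks uniformly, subject to $p_j(\alpha_i)$ being its symbol for $i$ whenever it has one. There are at most $d$ such conditions, so by interpolation the $p_j$ are uniform and independent. The forms are

$$y_{ij}=p_i(\alpha_j)+p_j(\alpha_i).$$

User $j$ recovers a symbol from $i$ by subtracting $p_j(\alpha_i)$ from $y_{ij}$.

We claim that the forms inside any set of $k$ users have rank $g(k)$. For the lower bound, order the users. For a user with $a$ predecessors, take its forms with $\min(a,d)$ of them. These are independent as functions of that user's polynomial, which occurs in no form taken earlier. So the rank is at least $g(k)$.

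For the upper bound, if $k\le d$ there are only $g(k)$ forms. Let $k>d$, and let $\phi(x,x')$ be a symmetric polynomial of degree less than $d$ in each variable. The choice $p_j=\phi(\alpha_j,\cdot)$ makes all forms vanish, since $\mathbb F$ has characteristic 2. Distinct $\phi$ give distinct choices. So the rank is at most $kd-\binom{d+1}2=g(k)$, and the claim follows.

The forms inside $T^c$ vanish when the polynomials of $T^c$ are set to zero. Summing over the rounds, we get

$$\rho(T)\le r\big[g(K)-g(K-|T|)\big],\qquad \rho'(T)\le r\,g(|T|)+\mathrm{In}(T).$$

Thus (7) and (8) imply the hypothesis of Lemma 1.

For privacy, let $|C|\le t$ and put $w(x)=\prod_{h\in C}(x-\alpha_h)$. For any $\beta\in\mathbb F$, add $\beta\,w(\alpha_j)w(x)$ to every $p_j$. This bijection fixes all forms and all $p_h$ with $h\in C$. For $i,j\notin C$, it shifts $p_i(\alpha_j)$ by $\beta\,w(\alpha_i)w(\alpha_j)$, which ranges over $\mathbb F$. Hence that symbol is uniform given the forms and the polynomials of $C$. A message has at most one symbol per round, so (P1) follows. ∎

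## V. Upper Bounds Based on a Private Single Sided Genie

We say that $E$ *determines* $Y$ if $H(Y|E)=o(N)$. We write $\gtrsim$ for an inequality that holds up to $o(N)$. We use the standard fact that

$$I(Y_1;Y_2|E)\gtrsim H(Y|E)\quad\text{if both }(Y_1,E)\text{ and }(Y_2,E)\text{ determine }Y.\tag{10}$$

By Fano's inequality, $(Z_j,D_j)$ determines every message to or from user $j$. Hence so does $(Z_j,V_0)$. Let $W^*_{ij}$ be one of $W_{ij},W_{ji}$ that has rate $M_{ij}$.

### A. For Arbitrary Gains

**Lemma 3.** *If $B\subseteq\mathcal K\setminus j$ and $|B|\le t+1$, then*

$$H\big((W^*_{ij})_{i\in B}\,\big|\,V_0\big)\gtrsim N\sum_{i\in B}M_{ij}.$$

**Proof.** Expand by the chain rule. In the term of $W^*_{ij}$, the earlier messages are determined by $(V_0,Z_{B\setminus i})$. So the term is $\gtrsim H(W^*_{ij}|V_0,Z_{B\setminus i})$. Since $|B\setminus i|\le t$, this is $\gtrsim NM_{ij}$ by (P1). ∎

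**Lemma 4.** *For $A\subseteq\mathcal K\setminus j$, we have $I(Z_j;V_0,Z_A)\gtrsim N[\kappa_j+f_j(A)]$.*

**Proof.** Let $D'$ be the longest downlink signal among the users other than $j$. Then $H(D_j|D')\le N\Delta_j$. Let $E$ be either $D'$ or $(D',Z_A)$. Both are functions of $V_{\mathcal K\setminus j}$. By (10) and (P2),

$$I(Z_j;V_0|E)\gtrsim H(W_{j0}|E)\gtrsim NR_{j0}.$$

Since $D_j$ is a function of $V_0$, we also have

$$I(Z_j;V_0|E)\ge I(Z_j;V_0|E,D_j)\gtrsim H(W_{0j}|E,D_j)\gtrsim N(R_{0j}-\Delta_j).$$

Thus $I(Z_j;V_0|E)\gtrsim N\kappa_j$ for both choices of $E$.

The pair $(D',Z_A)$ determines the messages from $j$ to $A$. Hence

$$I(Z_j;V_0,Z_A)=I(Z_j;D',Z_A)+I(Z_j;V_0|D',Z_A)\gtrsim N\sum_{i\in A}R_{ji}+N\kappa_j.$$

For $B\subseteq A$ with $|B|\le t+1$, (10) and Lemma 3 give

$$I(Z_j;V_0,Z_A)\ge I(Z_j;V_0|D')+I(Z_j;Z_A|V_0)\gtrsim N\kappa_j+N\sum_{i\in B}M_{ij}.$$

These are the two terms of (4). ∎

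**Proof of (5).** Given $Z_0$ and $Z_{T^c}$, the first $n_T$ levels of $U$ fix all of $U$. This follows by induction on time: the higher levels are reached only by users of $T^c$, whose inputs are functions of $Z_{T^c}$, $Z_0$ and the past of $U$. Since the $Z_i$ are independent,

$$Nn_T\ge H(U|Z_0,Z_{T^c})=I(Z_T;V_0|Z_{T^c})=\sum_{j\in T}I(Z_j;V_0,Z_{T^c\cup P_j}).\tag{11}$$

Now apply Lemma 4 to each term. ∎

**Proof of (6).** Let $D$ be the longest downlink signal in $T$. Then

$$Nm_T\ge H(D)=\sum_{j\in T}I(Z_j;D,Z_{P_j})+H(D|Z_T).$$

The messages entering $T$ from $T^c$ and from the relay are independent of $Z_T$ and determined by $(D,Z_T)$. So the last term is $\gtrsim N[\mathrm{In}(T)+\sum_{j\in T}R_{0j}]$.

The term of user $j$ is $\gtrsim N\sum_{i\in P_j}R_{ji}$, because $(D,Z_{P_j})$ determines these messages. It is also at least $I(Z_j;Z_{P_j}|D)$. For $B\subseteq P_j$ with $|B|\le t+1$, (10) and Lemma 3 give

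$$I(Z_j;Z_{P_j}|D)\gtrsim H\big((W^*_{ij})_{i\in B}\,\big|\,D\big)\gtrsim N\sum_{i\in B}M_{ij},$$

since $D$ is a function of $V_0$. So the term of user $j$ is $\gtrsim Nf_j(P_j)$. ∎

**Converse of Theorem 1.** If $|A|\le t+1$, then $f_j(A)=\sum_{i\in A}M_{ij}$. For $t\ge K-3$, the only other case is $t=K-3$ and $A=\mathcal K\setminus j$. There, $f_j(A)=\sum_{i\in A}M_{ij}-\lambda_j$.

The set $A=\mathcal K\setminus j$ occurs in (5) only for the last user of $T$. It occurs in (6) only for the last user when $T=\mathcal K$. Placing a user with the smallest $\lambda_j$ last gives (1)–(3). ∎

This also proves that (5) and (6) are tight when $K\le t+3$. The Appendix shows that they are not always tight when $t\ge1$ and $K\ge t+4$, which completes Theorem 2.

**Converse of Theorem 3.** For an $r$-balanced tuple, $f_j(A)=r\min(|A|,t+1)$. Hence (5) and (6) become (7) and (8). ∎

**Remark 1.** Suppose the user-to-user messages had to be *jointly* hidden from the relay. By (10), $I(Z_j;Z_{P_j}|V_0)$ would be $\gtrsim N\sum_{i\in P_j}(R_{ij}+R_{ji})$. Then (11) with $T=\mathcal K$ would bound the sum of all user-to-user rates by $n_{\mathcal K}$.

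**Remark 2.** With equal gains and no relay messages, all of (5) and (6) follow from (5) for $T=\mathcal K$. To get (5) for a smaller $T$, order $T$ last. To get (6), order $T$ first, and bound $\mathrm{In}(T)$ by the terms of the users in $T^c$.

### B. For Non-Colluding Users with Equal Gains

**Converse of Theorem 4.** Scaling a tuple does not change its detour sets. It therefore suffices to show that an achievable tuple with no detour set has $M(\mathcal K)\le n$.

For $X\subseteq\mathcal K$ and $j\in X$, define

$$J(X)=\sum_{j\in X}H(Z_j|V_0)-H(Z_X|V_0),\qquad \ell_j(X)=I\big((W_{ji})_{i\in X\setminus j};V_0\big),$$

and put $\Phi(X)=J(X)+\sum_{j\in X}\ell_j(X)$. By (11),

$$Nn\ge I(Z_{\mathcal K};V_0)=J(\mathcal K)+\sum_{j\in\mathcal K}I(Z_j;V_0)\ge\Phi(\mathcal K).$$

We prove $\Phi(X)\gtrsim NM(X)$ by induction on $|X|$. The case $|X|=1$ is trivial. Note that $\ell_j(X)$ is nondecreasing in $X$. Since $X$ is not a detour set, there are two cases.

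*Condition 1 fails.* Then some $j\in X$ has $R_{ji}=M_{ij}$ for all $i\in X\setminus j$. Applying (10) to the messages from $j$ to $X\setminus j$ gives

$$J(X)-J(X\setminus j)=I(Z_j;Z_{X\setminus j}|V_0)\gtrsim N\sum_{i\in X\setminus j}M_{ij}-\ell_j(X).$$

Hence $\Phi(X)\gtrsim\Phi(X\setminus j)+N\sum_{i\in X\setminus j}M_{ij}$, and the induction hypothesis applies.

*Condition 1 holds and condition 2 fails.* Then, for some $c$, the set $X\setminus c$ splits into nonempty parts $A,B$ joined by at most one edge of $G$. Let $\mu$ be the value $M_{ij}$ of that edge, or $0$ if there is none. Applying (10) to $W^*_{ij}$, and (P1) with $C=\{c\}$, gives

$$J(X)-J(A\cup c)-J(B\cup c)=I(Z_A;Z_B|V_0,Z_c)\gtrsim N\mu .$$

The messages from $c$ to $A$ are independent of those from $c$ to $B$. So $\ell_c(X)\ge\ell_c(A\cup c)+\ell_c(B\cup c)$. Therefore

$$\Phi(X)\gtrsim\Phi(A\cup c)+\Phi(B\cup c)+N\mu .$$

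Both sets are smaller than $X$, and $M(X)=M(A\cup c)+M(B\cup c)+\mu$. This completes the induction. ∎

## VI. Numerical Example

Let $K=4$ and $t=1$, with uplink gains $(6,6,5,2)$ and downlink gains $(1,2,5,7)$. The user messages $W_{12},W_{13},W_{23},W_{24},W_{34},W_{41}$ and the relay messages $W_{30},W_{03},W_{04}$ have one bit each. All other rates are zero.

The padded SOS fails, since user 4 would need three uplink levels. However, $\lambda_j=1$ for every $j$, so one private detour is available. Let $u$ and $v$ be random bits of users 3 and 4. The users hold the following bits, and each row sums to zero.

| User | toward 1 | toward 2 | toward 3 | toward 4 |
|---|---|---|---|---|
| 1 | – | $W_{12}$ | $W_{13}$ | $W_{12}\oplus W_{13}$ |
| 2 | $W_{23}\oplus W_{24}$ | – | $W_{23}$ | $W_{24}$ |
| 3 | $u$ | $u\oplus W_{34}$ | – | $W_{34}$ |
| 4 | $W_{41}$ | $v$ | $v\oplus W_{41}$ | – |

Let $y_{ij}$ be the XOR of the two bits of the pair $\{i,j\}$. Uplink levels 1 to 6 carry

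$$y_{14},\quad y_{24},\quad y_{13},\quad y_{23},\quad W_{30},\quad y_{12}.$$

Downlink levels 1 to 7 carry

$$y_{14},\quad y_{12},\quad y_{13},\quad y_{23},\quad W_{03}\oplus W_{30},\quad y_{24},\quad W_{04}.$$

The form $y_{34}$ is never sent. User 4 obtains it as the sum of the other five and decodes $W_{34}$. Complementing $W_{23},W_{24},W_{34}$ and $v$ changes nothing that the relay or user 1 sees, so together they learn nothing about $W_{34}$. By (1) with $T=\{4\}$, no code achieves this tuple for $t=2$.

The gain can remain substantial for large coalitions. Place $K=2t+3$ users on a circle, with all gains equal to $n$. Let each send at rate $r$ to the next $t+1$ users, with no other traffic. By Theorem 3 and Remark 2, the largest $t$-private rate is

$$r=\frac{n}{g(K)}=\frac{2n}{(t+1)(3t+4)}.$$

This exceeds the SOS rate $n/\binom K2$ by the factor $(4t+6)/(3t+4)$, which is greater than $4/3$ for every $t$.

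## VII. Conclusions

Under the per-message privacy conditions (P1) and (P2), we found the capacity region of the $K$-user deterministic relay network with relay messages and arbitrary gains, for $t=K-2$ and $t=K-3$. In the first case the padded SOS is optimal. In the second, parity conditions on spare bits take the place of the detour. For smaller $t$, we solved balanced traffic. For $t=1$, equal gains and no relay messages, we identified the traffic on which the SOS can be beaten. The full region for $K\ge t+4$, and an analogue of Theorem 4 for general $t\ge2$, remain open.

## Appendix

Let $t\ge1$, $K\ge t+4$ and $d=t+1$. We construct a tuple that satisfies (5) and (6) but is not in the capacity region.

Only the users of $X=\{1,\dots,d+3\}$ have traffic, and there are no relay messages. The following pairs have rate 1 in the direction shown and rate 0 in the other:

$$4\to1,\quad 4\to2,\quad 5\to3,\quad 3\to4,\quad 5\to4,\quad 1\to5,\quad 2\to5,$$

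together with $4\to j$ and $5\to j$ for $6\le j\le d+3$. All other pairs in $X$ have rate 1 in both directions. Thus users 1, 2 and 3 each have exactly one one-way sender, which is user 4 or 5. Every other user of $X$ has two. Let all gains equal

$$n=\binom{d+3}2-2 .$$

*1) The tuple satisfies the bound.* By Remark 2, it suffices to check (5) for $T=\mathcal K$. Idle users do not affect the sum, so consider an order on $X$. We always have $f_j(P_j)\le|P_j|$, and $\sum_j|P_j|=\binom{d+3}2$.

If the last user $b$ is not in $\{1,2,3\}$, then $f_b(P_b)=d=|P_b|-2$. Otherwise, $f_b(P_b)=d+1=|P_b|-1$. In that case the user $a$ just before $b$ has a one-way sender other than $b$, so $f_a(P_a)=d=|P_a|-1$. In both cases the sum is at most $n$.

*2) The tuple is not achievable.* For $A\subseteq X\setminus j$, put

$$\gamma_j(A)=I(Z_j;V_0)+H\big((W_{ij},W_{ji})_{i\in A}\,\big|\,V_0\big).$$

This function is submodular in $A$. By (10), $I(Z_j;V_0,Z_A)\gtrsim\gamma_j(A)$. By Lemma 3, $\gamma_j(A)\gtrsim N|A|$ when $|A|\le d$.

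For $j\in\{1,2,3\}$, let $Y$ denote the $d+1$ outgoing messages of $j$. Then

$$\gamma_j(X\setminus j)\ge I(Y;V_0)+H(Y|V_0)\gtrsim N(d+1).$$

Apply (11) with $T=\mathcal K$, ordering $X$ first and dropping the terms of the idle users. Use one order of $X$ that ends in $(3,1)$ and one that ends in $(3,2)$. In each, the first $d+1$ users contribute $\gtrsim N\binom{d+1}2$, and the last contributes $\gtrsim N(d+1)$. Adding the two inequalities gives

$$2Nn\gtrsim 2N\binom{d+1}2+2N(d+1)+\gamma_3(X\setminus\{1,3\})+\gamma_3(X\setminus\{2,3\}).$$

By submodularity, the last two terms sum to at least

$$\gamma_3(X\setminus 3)+\gamma_3(X\setminus\{1,2,3\})\gtrsim N(2d+1).$$

Hence

$$n\ge\binom{d+1}2+2d+\frac32=\binom{d+3}2-\frac32,$$

which contradicts the choice of $n$. ∎
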